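# On approximating disjunction convex hulls by lifting and rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a disjunction of $n+1$ polytopes in $\mathbb R^d$, the full optimal big-M lifting inequalities of Qu and Lee describe the convex hull when $d\le2$, but not in general when $d\ge3$. We ask how many rounds of mixed-integer rounding (MIR) inequalities bring this relaxation within relative distance $\varepsilon$ of the hull. Suppose that each polytope has diameter at most $\kappa$ times its inradius. For $d\ge3$, $\kappa\ge5$ and small $\varepsilon$, we prove that the worst-case number of rounds is
$$\Theta\big(d\,\log(\kappa/\varepsilon)\,\log\min\{d,\kappa/\varepsilon\}\big),$$
with no dependence on $n$ or on the numbers of facets. As $\varepsilon\to0$, the coefficient of $\log_2(1/\varepsilon)$ is $(1+o(1))\,d\log_2d$ for large $d$. We also determine the cost of branching instead of cutting. For fixed $d$ and $\kappa$, reaching accuracy $\varepsilon$ for one objective takes $\Theta(\varepsilon^{-d(d-2)})$ leaves in the worst case, whereas $O(\varepsilon^{-2d})$ cuts always suffice.

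## Introduction

Even with the best possible coefficients, a big-M model of a disjunction can have a weak continuous relaxation. For a small example, consider two houses over the square $|x_1|,|x_2|\le1$, with floor $x_3\ge-3$ and perpendicular ridges. The roof of $\mathcal P_0$ is $x_3\le-|x_1|$, and the roof of $\mathcal P_1$ is $x_3\le-|x_2|$. Let a binary variable $z$ select $\mathcal P_z$. Lifting the roof inequalities optimally gives
$$x_3\pm x_1\le z,\qquad x_3\pm x_2\le 1-z .$$
These admit $x=(0,0,\frac12)$ at $z=\frac12$, although $x_3\le0$ holds on both houses. Here the repair is easy. Averaging gives $x_3\le z$ and $x_3\le1-z$, and one MIR step then gives $x_3\le0$.

Qu and Lee [QL24] proved that no repair is needed when $d\le2$. They also showed that one round of MIR inequalities completes the hull for a simplex and its reflection, and they suggested that one round might always suffice. We study a quantitative question: *how fast do successive rounds close the gap left by optimal lifting?* The standard bounds on the number of rounds grow with the number $n$ of binary variables. We show that the rate is governed instead by the number $d$ of continuous variables, and we determine it.

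**Contributions and organization.** In §1, we define the relaxations and our measure of accuracy, and we discuss earlier work. In §2, we collect three elementary facts. In §3, we bound the number of rounds from above, independently of $n$ (Theorem 4). In §4, we introduce polytopes for which $k$ rounds can do no better than a martingale steered by $k$ bits (Proposition 7). In §5, we use an entropy argument to prove a lower bound (Theorem 8). The two bounds match up to an absolute constant, and they determine the asymptotic leading coefficient (Theorem 9, our main result). In §6, we show that the exact exponent for branching is $d(d-2)$ (Theorem 12). It vanishes at $d=2$, in agreement with the theorem of Qu and Lee. In §7, we list some remaining questions.

**Terminology.** Logarithms are to base 2. Norms and distances are Euclidean, and $\mathbb B$ is the unit ball. We use the standard estimate $\operatorname{vol}(\mathbb B)\le(2\pi e/q)^{q/2}$ in $\mathbb R^q$. A *regular $j$-set* consists of $j$ unit vectors with pairwise inner products $-1/(j-1)$. It is the vertex set of a regular simplex centered at the origin. The *convex envelope* of a nonnegative function $\varphi$ on a convex set is
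$$\operatorname{env}\varphi(u):=\inf\{\mathbb E\,\varphi(U):\ U\text{ takes finitely many values},\ \mathbb EU=u\}.$$
It is convex and is at most $\varphi$.

## 1. Definitions

### 1.1. Model and notation

We follow [QL24]. An *instance* consists of full-dimensional polytopes $\mathcal P_i\subset\mathbb R^d$, for $i\in N_0:=\{0,\dots,n\}$, with real data. The binary variables are $z_1,\dots,z_n$. We abbreviate $z_0:=1-\sum_{i=1}^nz_i$ and $z(S):=\sum_{i\in S}z_i$. Let $\Delta$ be the simplex on which $z_i\ge0$ for all $i\in N_0$, and let $\mathbf e_i$ be its vertex with $z_i=1$. The convex hull of the disjunction is
$$\mathcal D:=\operatorname{conv}\bigcup_{i\in N_0}\big(\mathcal P_i\times\{\mathbf e_i\}\big)=\Big\{(x,z):z\in\Delta,\ x\in\sum_{i\in N_0}z_i\mathcal P_i\Big\}.$$

Let $h_i(c):=\max\{c^\top x:x\in\mathcal P_i\}$, and let $\mathcal A$ be the set of unit outer normals of all facets of all the $\mathcal P_i$. The full optimal big-M lifting inequalities define the relaxation
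$$\mathcal Q^0:=\Big\{(x,z):z\in\Delta,\ \ a^\top x\le\sum_{i\in N_0}h_i(a)z_i\ \text{ for all }a\in\mathcal A\Big\}.$$

### 1.2. Rounds and branching

A *split* is a disjunction $\pi^\top z\le\pi_0$ or $\pi^\top z\ge\pi_0+1$, with $\pi$ and $\pi_0$ integral. A *split cut* for a polytope is an inequality that is valid on both of the resulting pieces [CKS90]. Let $\mathcal Q^{k+1}$ be obtained by imposing all split cuts on $\mathcal Q^k$. This is the same as one round of all MIR inequalities, when rows may be aggregated together with their slack variables [NW90, DGL10]. Our lower bound holds for all split cuts, and our upper bound uses only the explicit MIR step of Lemma 2.

A *branching tree* is a binary tree with a split at each inner node. It *certifies* an inequality if, for each leaf, the inequality is valid on the part of $\mathcal Q^0$ satisfying the branching constraints that lead to that leaf.

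### 1.3. Accuracy

Let $\rho_i$ be the inradius of $\mathcal P_i$. An instance is *$\kappa$-round* if $\operatorname{diam}\mathcal P_i\le\kappa\rho_i$ for all $i$. The positions and relative sizes of the polytopes are unrestricted. A relaxation is *$\varepsilon$-accurate* if it satisfies
$$c^\top x\le\sum_{i\in N_0}\big(h_i(c)+\varepsilon\rho_i\big)z_i \tag{$I_c$}$$
for every unit vector $c$. Equivalently, each of its points has $x$ within distance $\varepsilon\sum_i\rho_iz_i$ of $\sum_iz_i\mathcal P_i$. Such a relaxation lies in the hull obtained after dilating each $\mathcal P_i$ by $1+\varepsilon$ about an incenter. In particular, its volume is at most $(1+\varepsilon)^d\operatorname{vol}(\mathcal D)$.

Throughout, $0<\varepsilon\le1$. We study two worst-case quantities. Both range over all $\kappa$-round instances in $\mathbb R^d$, with any $n$ and any numbers of facets.

- $\operatorname{rounds}(d,\kappa,\varepsilon)$ is the least $k$ for which $\mathcal Q^k$ is always $\varepsilon$-accurate.
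- $\operatorname{leaves}(d,\kappa,\varepsilon)$ is the least number of leaves that always suffices to certify $(I_c)$. The tree may depend on the instance and on the unit vector $c$.

Exact descriptions of $\mathcal D$ are known for $d\le2$ and for certain polytopes with a common constraint matrix [QL24], and for generalized cross polytopes [QL26a, QL26b]. Balas's formulation [Bal79] is exact in general, but it uses additional continuous variables, and some such variables are unavoidable in an exact formulation of polynomial size [CDF20].

For general mixed 0/1 sets, $n$ rounds give the hull [Bal79], and $n$ rounds can be necessary [CL02]. Iterated split closures of rational mixed-integer polytopes converge to the hull [OM01, DW12]. Bhardwaj and Narayanan [BN26] recently bounded the split rank of pure-integer polyhedra by a polynomial in the input length. They repeatedly halve the violation of an inequality, at a cost that depends on the numbers of variables and constraints. Dey [Dey11] proved logarithmic lower bounds on split rank by tracking how splits divide a set of integer points, and our §4 starts from the same observation. Branching and cutting are compared in general in [BCDJ23]. We know of no earlier rate of convergence for $\mathcal Q^k$ that is independent of $n$, nor of earlier bounds on the two quantities above.

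## 2. Elementary properties of the relaxations

The map $(x,z)\mapsto(x-\sum_iz_io_i,\,z)$ translates each $\mathcal P_i$ by $-o_i$ (see [QL26a, Proposition 1]). It commutes with lifting, rounds and branching. So, for upper bounds, we may assume that a $\kappa$-round instance is *centered*:
$$\rho_i\mathbb B\subset\mathcal P_i\subset\kappa\rho_i\mathbb B .$$
Then $h_i$ is $\kappa\rho_i$-Lipschitz.

**Lemma 1.** *For $k\ge0$,*
$$\mathcal Q^{k+1}=\bigcap_{S\subset N_0}\operatorname{conv}\big\{(x,z)\in\mathcal Q^k:z(S)\in\{0,1\}\big\}.$$

**Lemma 2.** *Suppose that $c^\top x\le\sum_i\beta^g_iz_i$ is valid for $\mathcal Q^k$, for $g=1,\dots,p$. Then $c^\top x\le\sum_i(\min_g\beta_i^g)z_i$ is valid for $\mathcal Q^{k+\lceil\log p\rceil}$, and it can be derived with $p-1$ MIR inequalities.*

**Lemma 3.** *Consider a centered $\kappa$-round instance.*

*(a) If a unit vector $c$ is maximized on $\mathcal P_i$ at the vertex $x^i$, then $c=\sum_{l=1}^dy_la_l$, where $y\ge0$, $\sum_ly_l\le\kappa$, and the $a_l$ are unit normals of facets of $\mathcal P_i$ containing $x^i$.*

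*(b) Every $(x,z)\in\mathcal Q^0$ satisfies $\|x\|\le\kappa^2\sum_i\rho_iz_i$.*

*Proof of Lemma 1.* The disjunction $z(S)\le0$ or $z(S)\ge1$ is a split. Conversely, given any split, let $S:=\{i:\pi^\top\mathbf e_i\ge\pi_0+1\}$. The two sides of that split contain the faces $z(S)=0$ and $z(S)=1$ of $\Delta$. ∎

*Proof of Lemma 2.* By combining the inequalities along a balanced binary tree, it suffices to treat $p=2$. Put
$$w:=\sum_i\min\{\beta^1_i,\beta^2_i\}z_i-c^\top x,\qquad \zeta:=z(\{i:\beta_i^1\le\beta_i^2\}),$$
and take $C>\max_i|\beta^1_i-\beta^2_i|$. On $\mathcal Q^k$ we have $\sigma:=w+C\zeta\ge0$ and $w+C(1-\zeta)\ge0$. Hence $w\ge0$ holds when $\zeta=0$ and when $\zeta=1$, so it is a split cut. Explicitly, the second inequality reads $\zeta-\sigma/(2C)\le\frac12$. Its MIR inequality is $\zeta-\sigma/C\le0$, which is $w\ge0$. ∎

*Proof of Lemma 3.* Linear-programming duality and Carathéodory's theorem give the representation in (a), and
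$$\rho_i\sum_ly_l\le\sum_ly_lh_i(a_l)=c^\top x^i\le\kappa\rho_i .$$
For (b), represent any unit vector $c$ in this way for $\mathcal P_0$. Adding the lifted inequalities for the $a_l$ with weights $y_l$ gives $c^\top x\le\kappa^2\sum_i\rho_iz_i$. ∎

## 3. An upper bound by recursive halving

Each $\mathcal P_i$ proves its own bound on $c^\top x$ from $d$ of its facets. We could discretize these proofs and merge them with Lemma 2, but that takes on the order of $d^2\log(1/\varepsilon)$ rounds. Instead, we discretize only the sum of the first half of a proof, and treat the two halves in the same rounds. This is the device of guessing a midpoint from Savitch's theorem [Sav70]. For large $d$, we first shorten the proofs by Maurey's sampling argument [Pis81].

**Theorem 4.** *Let $\nu:=\min\{d,\,64\kappa^6/\varepsilon^2\}$. Then*
$$\operatorname{rounds}(d,\kappa,\varepsilon)\le\lceil\log\nu\rceil\,\big\lceil d\log(72\kappa^3\nu/\varepsilon)\big\rceil .$$

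*Proof.* Take a centered instance, and set
$$\delta:=\frac{\varepsilon}{24\kappa^2\nu},\qquad \Gamma:=\frac{2\delta}{\sqrt d}\,\mathbb Z^d,\qquad \Gamma_0:=\Gamma\cap(\kappa+\delta)\mathbb B .$$
Every point of $\kappa\mathbb B$ is within $\delta$ of $\Gamma_0$. The lattice cubes centered at the points of $\Gamma_0$ lie in $(\kappa+2\delta)\mathbb B$, so comparing volumes gives $|\Gamma_0|\le(3\kappa/\delta)^d$. Let $b:=\lceil d\log(3\kappa/\delta)\rceil$.

Let $C_i^\ell$ be the compact set of all sums $\sum_{l=1}^{2^\ell}y_la_l$, where $y\ge0$, $\sum_ly_l\le\kappa$, and the $a_l$ are unit normals of facets of $\mathcal P_i$ that have a common vertex. Repetitions are allowed. Because of the common vertex, every $f\in C_i^{\ell+1}$ can be written as
$$f=f'+f'',\qquad f',f''\in C_i^\ell\subset\kappa\mathbb B,\qquad h_i(f)=h_i(f')+h_i(f''). \tag{1}$$
For $c\in\mathbb R^d$, define
$$\beta_i^\ell(c):=\min_{f\in C_i^\ell}\big\{h_i(f)+3\kappa^2\rho_i\|c-f\|\big\}.$$

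**Claim.** *For all $\ell\ge0$ and $c\in\mathbb R^d$, the following inequality is valid for $\mathcal Q^{\ell b}$:*
$$c^\top x\le\sum_i\big(\beta_i^\ell(c)+6\kappa^2\delta(2^\ell-1)\rho_i\big)z_i. \tag{2}$$

For $\ell=0$, let $c^*$ be a point nearest to $c$ in the union of the rays $\mathbb R_+a$, $a\in\mathcal A$. By Lemma 3(b), $\mathcal Q^0$ satisfies
$$c^\top x\le\sum_i\big(h_i(c^*)+\kappa^2\rho_i\|c-c^*\|\big)z_i .$$
Every $f\in C_i^0$ lies on one of these rays, so $\|c-c^*\|\le\|c-f\|$ and $\|c^*-f\|\le2\|c-f\|$. Therefore the coefficient of $z_i$ is at most $h_i(f)+(2\kappa+\kappa^2)\rho_i\|c-f\|$. This gives (2).

Now assume the claim for $\ell$. For each $g\in\Gamma_0$, add the inequalities (2) for $g$ and for $c-g$. All of these sums have left-hand side $c^\top x$. By Lemma 2, their coefficientwise minimum is valid after $b$ further rounds.

Fix $i$, let $f$ attain $\beta_i^{\ell+1}(c)$, decompose $f$ as in (1), and choose $g\in\Gamma_0$ within $\delta$ of $f'$. Then $\|c-g-f''\|\le\|c-f\|+\delta$, and so
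$$\beta_i^\ell(g)+\beta_i^\ell(c-g)\le\beta_i^{\ell+1}(c)+6\kappa^2\delta\rho_i .$$
Since $2(2^\ell-1)+1=2^{\ell+1}-1$, the claim follows.

Finally, take $\ell:=\lceil\log\nu\rceil$ and $\|c\|=1$. We have $6\kappa^2\delta(2^\ell-1)\le\varepsilon/2$, so it remains to show that $\beta_i^\ell(c)\le h_i(c)+\varepsilon\rho_i/2$. If $\nu=d$, this holds because $c\in C_i^\ell$, by Lemma 3(a).

Otherwise, take the representation in Lemma 3(a), and put $Y:=\sum_ly_l$. Let $f\in C_i^\ell$ be the average of $2^\ell$ independent vectors, each equal to $Ya_l$ with probability $y_l/Y$. Then $\mathbb E\|f-c\|^2\le\kappa^2/2^\ell$, so some outcome has $\|f-c\|\le\varepsilon/(8\kappa^2)$. For that outcome,
$$\beta_i^\ell(c)\le h_i(c)+(\kappa+3\kappa^2)\rho_i\|c-f\|\le h_i(c)+\varepsilon\rho_i/2 .\qquad∎$$

**Corollary 5.** *For fixed $d$ and $\kappa$, each inequality $(I_c)$ can be derived from $\mathcal Q^0$ with $O(\varepsilon^{-2d})$ MIR inequalities, independently of $n$.*

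*Proof.* The recursion has bounded depth. It invokes (2) only for vectors of bounded norm in $\Gamma\cup(c+\Gamma)$, and there are $O(\varepsilon^{-d})$ of these. At each level, each such vector uses $|\Gamma_0|-1=O(\varepsilon^{-d})$ cuts. ∎

## 4. Roof polytopes and steered martingales

We now generalize the houses of the introduction. Let $d\ge3$ and $m:=d-1$, and write $x=(\xi,t)\in\mathbb R^m\times\mathbb R$. Fix a polytope $K\subset\mathbb R^m$ with $\mathbb B\subset K\subset2\mathbb B$. Call a finite set $V$ of unit vectors in $\mathbb R^m$ *admissible* if $0\in\operatorname{conv}V$ and its pairwise inner products are nonpositive. For such a set, let
$$\mathcal P(V):=\{(\xi,t):\ \xi\in K,\ \ t\ge-3,\ \ v^\top\xi+t\le0\text{ for all }v\in V\}.$$
This polytope contains the origin and the floor $K\times\{-3\}$, and it satisfies $t\le0$. In this section, $\mathcal P_i:=\mathcal P(V_i)$ for admissible sets $V_i$.

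**Lemma 6.** *(a) A point $(\xi,t,z)$ lies in $\mathcal Q^0$ if $z\in\Delta$, $\xi\in K$, $t\ge-3$, and*
$$v^\top\xi+t\le\frac15\sum_iz_i\operatorname{dist}(v,V_i)\qquad\text{for all }v\in\textstyle\bigcup_iV_i .$$

*(b) For $\kappa\ge5$, multiplying the coordinate $t$ by $\kappa/5$ gives a $\kappa$-round instance. This map commutes with lifting, rounds and branching. It sends every point with $z\in\Delta$ and $t>10\varepsilon/\kappa$ to a point violating $(I_c)$ for $c=(0,1)$.*

*Proof.* (a) The liftings of the side and floor inequalities say only that $\xi\in K$ and $t\ge-3$. So it suffices to show that $h_i(v,1)\ge\operatorname{dist}(v,V_i)/5$ for every unit vector $v$. We have
$$h_i(v,1)\ge\max_{\|\xi\|\le1}\Big(v^\top\xi-\max_{w\in V_i}w^\top\xi\Big)=\operatorname{dist}(v,\operatorname{conv}V_i).$$
Let $p=\sum_wy_ww$ be the point of $\operatorname{conv}V_i$ nearest to $v$, and let $w^*$ have the largest weight $y^*$. Admissibility gives $\|p\|^2\le\sum_wy_w^2\le y^*$. Hence
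$$\|p-w^*\|\le2(1-y^*)\le4(1-\|p\|)\le4\|v-p\|,$$
and so $\|v-w^*\|\le5\|v-p\|$.

(b) The polytope $\mathcal P(V)$ contains the unit ball about $(0,-2)$ and lies in $2\mathbb B\times[-3,0]$. After stretching, its inradius is between 1 and 2, and its diameter is at most $\kappa$. An invertible linear change of $x$ commutes with the three operations. The right-hand side of $(I_c)$ is at most $2\varepsilon$, and the stretched height of the point exceeds $2\varepsilon$. ∎

A *$k$-bit strategy* is a procedure that, on input $i\in N_0$, generates vectors and bits
$$u_0=0,\ \ u_1,\ b_1,\ \ u_2,\ b_2,\ \dots,\ u_k,\ b_k,\ \ u_{k+1}$$
according to two rules.

- The vector $u_s\in\mathbb R^m$ is drawn from a finitely supported distribution with mean $u_{s-1}$. This distribution is determined by the earlier vectors and bits, without access to $i$.
- The bit $b_s$ is a function of $i$ and of everything generated before it.

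For each input, $(u_s)$ is thus a martingale. Given $z\in\Delta$, the *cost* of the strategy is $\sum_iz_i\,\mathbb E_i\operatorname{dist}(u_{k+1},V_i)$, where $\mathbb E_i$ denotes expectation on input $i$. Reading iterated convex envelopes as martingales, as we do next, is familiar from repeated games [AM95].

**Proposition 7.** *Let $z\in\Delta$ have all $z_i>0$. If every $k$-bit strategy has cost at least $\gamma$, then $\mathcal Q^k$ contains a point $(\xi,t,z)$ with $t\ge\gamma/5$.*

*Proof.* For $S\subset N_0$, define finite convex functions on $\mathbb R^m$ by
$$g_0^S:=\operatorname{env}\Big(\frac15\sum_{i\in S}z_i\operatorname{dist}(\cdot,V_i)\Big),\qquad g_{\ell+1}^S:=\operatorname{env}\Big(\min_{S'\subset S}\big(g_\ell^{S'}+g_\ell^{S\setminus S'}\big)\Big).$$
By induction, there are $\ell$-bit strategies started at $u$ whose cost, summed over $i\in S$, is arbitrarily close to $5g^S_\ell(u)$. Indeed, draw a nearly optimal $U$ for the envelope, choose the best $S'$ at $U$, announce whether $i\in S'$, and recurse. Hence $g_k^{N_0}(0)\ge\gamma/5$.

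For $S\neq\emptyset$, let $z^S\in\Delta$ have coordinates $z_i/z(S)$ on $S$ and zero elsewhere. Define the convex sets
$$F_\ell(S):=z(S)\cdot\{x:(x,z^S)\in\mathcal Q^\ell\},\qquad F_\ell(\emptyset):=\{0\}.$$
Since $\mathcal D\subset\mathcal Q^\ell$, the set $F_\ell(S)$ contains the scaled floor $z(S)(K\times\{-3\})$. Also, Lemma 1 gives
$$F_{\ell+1}(S)\supset\bigcap_{S'\subset S}\big(F_\ell(S')+F_\ell(S\setminus S')\big). \tag{3}$$

**Claim.** *If $u^\top\xi+t\le g_\ell^S(u)$ for all $u$, then $(\xi,t^+)\in F_\ell(S)$, where $t^+:=\max\{t,-3z(S)\}$.*

We have $g_\ell^S(u)\le z(S)(\|u\|+1)/5$, so $\|\xi\|\le z(S)/5$. Thus $(\xi,-3z(S))$ lies in the scaled floor. For $\ell=0$, the claim follows from this observation and Lemma 6(a).

For the inductive step, take an affine minorant of $g_{\ell+1}^S$ and any $S'\subset S$. It is a minorant of $g_\ell^{S'}+g_\ell^{S\setminus S'}$. By the separation theorem, an affine minorant of a sum of two finite convex functions is a sum of affine minorants of the two. By induction, the convex set $F_\ell(S')+F_\ell(S\setminus S')$ therefore contains a point $(\xi,t')$ with $t'\ge t^+$. It also contains $(\xi,-3z(S))$, and hence it contains $(\xi,t^+)$. Now (3) proves the claim.

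Applying the claim to an affine function supporting $g_k^{N_0}$ at $0$ completes the proof. ∎

## 5. A matching lower bound

**Theorem 8.** *Let $d\ge3$ and $\kappa\ge5$. For every integer $r\ge1$ with $2^r\le(d+1)/2$,*
$$\operatorname{rounds}(d,\kappa,\varepsilon)\ \ge\ r\,(d-2^r)\,\big(\log(\kappa/\varepsilon)-7r-27\big).$$

We first combine this with Theorem 4. We have not tried to optimize the absolute constants.

**Theorem 9.** *There are absolute constants $C_0,C_1,C_2>0$ such that, for $d\ge3$, $\kappa\ge5$ and $\kappa/\varepsilon\ge C_0$,*
$$C_1\ \le\ \frac{\operatorname{rounds}(d,\kappa,\varepsilon)}{d\,\log(\kappa/\varepsilon)\,\log\min\{d,\kappa/\varepsilon\}}\ \le\ C_2 .$$
*Moreover, for fixed $\kappa\ge5$, consider the lower and upper limits of $\operatorname{rounds}(d,\kappa,\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$. Both equal $(1+o(1))\,d\log d$ as $d\to\infty$.*

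*Proof.* The upper bound follows from Theorem 4, since $\nu\le\min\{d,64(\kappa/\varepsilon)^6\}$. For the lower bound, suppose that $\lambda:=\log(\kappa/\varepsilon)\ge68$, and take
$$r:=\min\big\{\lfloor\log((d+1)/2)\rfloor,\ \lfloor\lambda/68\rfloor\big\}\ge1 .$$
Then $7r+27\le\lambda/2$, so Theorem 8 gives at least $r(d-1)\lambda/4$ rounds.

For the last statement, Theorem 4 bounds the upper limit by $d\lceil\log d\rceil$. For large $d$, Theorem 8 with $r:=\lfloor\log(d/\log d)\rfloor$ shows that the lower limit is at least $r(d-2^r)=(1-o(1))\,d\log d$. ∎

In particular, the worst-case error decreases geometrically, and no faster, in every fixed dimension $d\ge3$. So no fixed number of rounds always yields $\mathcal D$.

The proof of Theorem 8 has two parts. First, a martingale that travels from the center of a simplex with $2^r$ vertices to those vertices must reveal $r$ independent directions of the simplex. Second, if the simplex lies in a random subspace, then each such direction costs about $(d-2^r)\log(1/\varepsilon)$ bits.

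Fix $r\ge1$, and put
$$j:=2^r,\qquad \eta:=\frac1{2j^2},\qquad M:=8j^3 .$$
Let $V=\{v_1,\dots,v_j\}\subset\mathbb R^m$ be a regular $j$-set. For a probability vector $y\in\mathbb R^j$, let $p(y):=\sum_ly_lv_l$, and let $H(y)$ be the entropy of $y$ in bits. For a linear subspace $L\subset\mathbb R^m$, define a convex function on probability vectors by
$$\Phi_L:=\operatorname{env}\big(H(\cdot)+j\operatorname{dist}(p(\cdot),L)\big).$$
It measures the entropy that cannot be removed by moving within $L$. Note that $0\le\Phi_L\le r+j$.

**Lemma 10.** *For every probability vector $y$:*

*(a) $\Phi_{\{0\}}(y)\ge r$.*

*(b) If $L\subset L'$ and $\dim L'=\dim L+\ell$, then $\Phi_L(y)\le\Phi_{L'}(y)+\ell+j\operatorname{dist}(p(y),L)$.*

*Proof.* (a) Regularity gives $j\|y\|^2=1+(j-1)\|p(y)\|^2$. Using $\log(1+a^2)\le2a$ for $a\ge0$, we get
$$H(y)\ge-\log\|y\|^2\ge r-2\sqrt{j-1}\,\|p(y)\|\ge r-j\|p(y)\| .$$
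Thus the function whose envelope is $\Phi_{\{0\}}$ is at least $r$ everywhere.

(b) Let $\Pi$ be the orthogonal projection onto $L'\cap L^\perp$. Let $Y$ be a random probability vector with finite support and mean $y$. The distributions on this support under which $\Pi p(Y)$ has mean $\Pi p(y)$ form a polytope. It is defined by nonnegativity and $\ell+1$ equations, so each of its vertices has at most $\ell+1$ atoms.

Write the law of $Y$ as a mixture of these vertices, and let $Y'$ be the mean of the randomly chosen vertex. Then $\mathbb EY'=y$ and $\Pi p(Y')=\Pi p(y)$. Mixing $\ell+1$ probability vectors raises their average entropy by at most $\log(\ell+1)\le\ell$, so
$$\mathbb EH(Y')\le\mathbb EH(Y)+\ell .$$
Also, by convexity of the distance to $L'$,
$$\mathbb E\operatorname{dist}(p(Y'),L)\le\mathbb E\operatorname{dist}(p(Y'),L')+\|\Pi p(y)\|\le\mathbb E\operatorname{dist}(p(Y),L')+\operatorname{dist}(p(y),L).$$
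Use $Y'$ in the definition of $\Phi_L(y)$, and take the infimum over $Y$. ∎

Call $(w_1,\dots,w_r)$ a *frame* if each $w_l$ is at distance more than $\eta$ from the span of its predecessors. The path of a martingale need not contain a frame, since it can jump to a vertex in one step. We therefore also look at independent copies of each step, as in decoupling arguments [PG99].

Given a martingale $u_0=0,u_1,\dots,u_T$, an *observer* keeps a list, initially empty. Before $u_s$ is drawn, the observer takes $M$ independent samples from the law of $u_s$ given $u_0,\dots,u_{s-1}$, and inspects them in order. A sample is appended if the list has fewer than $r$ entries and the sample is at distance more than $\eta$ from the span of the list. The samples have no effect on the martingale.

**Lemma 11.** *Suppose that the martingale takes finitely many values, and that $\mathbb E\operatorname{dist}(u_T,V)\le\alpha$, where $0<\alpha\le1/(288j^7)$. Put $\theta:=144j^5\alpha$. With probability at least $1/(8j^2)$, the final list is a frame whose $r$ vectors all lie within $\theta$ of $\operatorname{conv}V$.*

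It is important that these bounds do not depend on $T$.

*Proof.* Note that $\alpha\le\theta\le\eta$ and $r\le j/2$. Let $v_J$ be the point of $V$ nearest to $u_T$, with ties broken by index. Conditionally on $u_0,\dots,u_s$, let $y_s$ be the law of $J$, and let $\delta_s$ be the expectation of $\|u_T-v_J\|$. Both sequences are martingales, and
$$\|u_s-p(y_s)\|\le\delta_s .$$
Call $\delta_s$ the *defect* of $u_s$. Each sample is a possible continuation of the history, so it has a defect too, and this defect bounds its distance from $\operatorname{conv}V$. We first bound two exceptional events.

Let $B_1$ be the event that some sample or some $u_s$ has defect exceeding $\theta$. The $M+1$ draws of a step have the same conditional law. Considering the first step at which $B_1$ occurs, and using Doob's maximal inequality, we get
$$\Pr(B_1)\le(M+1)\sum_{s}\Pr\big(\max\{\delta_0,\dots,\delta_{s-1}\}\le\theta<\delta_s\big)\le\frac{(M+1)\alpha}\theta\le\frac1{16j^2}.$$

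Let $B_2$ be the event that some $u_s$ would be appended if it were inspected just after the samples of step $s$. The set of vectors eligible to be appended only shrinks. So, for each $l\le M$, the probability of this event at step $s$ is at most the probability that the $l$-th sample of step $s$ is appended. At most $r$ samples are ever appended. Summing over $s$ and $l$ gives
$$\Pr(B_2)\le r/M\le1/(16j^2).$$

Let $L_s$ be the span of the list after the samples of step $s$, with $L_0:=\{0\}$. Given everything up to and including those samples, $L_s$ is fixed and $y_s$ has mean $y_{s-1}$. By convexity, $\mathbb E\Phi_{L_s}(y_{s-1})\le\mathbb E\Phi_{L_s}(y_s)$. Telescoping and using Lemma 10(a), we obtain $r\le\mathbb EZ$, where
$$Z:=\Phi_{L_T}(y_T)+\sum_{s=1}^T\big(\Phi_{L_{s-1}}(y_{s-1})-\Phi_{L_s}(y_{s-1})\big).$$
At most $r$ terms of the sum are nonzero, so we always have $Z\le(r+1)(r+j)\le2j^2$.

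Let $A$ be the event that the list reaches $r$ entries. Outside $A\cup B_1\cup B_2$, we have
$$\operatorname{dist}(p(y_s),L_s)\le\theta+\eta\le1/j^2\qquad(0\le s\le T).$$
Since $H(y_T)=0$, it follows there that $\Phi_{L_T}(y_T)\le1/j$. Moreover, the dimension of $L_s$ increases by at most $r-1$ in total. Applying Lemma 10(b) at the steps where it increases gives $Z\le r-1+r/j\le r-\frac12$. Therefore
$$r\le r-\tfrac12+2j^2\Pr(A\cup B_1\cup B_2).$$
It follows that $\Pr(A\setminus B_1)\ge\frac1{4j^2}-\frac2{16j^2}=\frac1{8j^2}$. ∎

The remaining step rests on the principle that robustly independent vectors near the kernel of a random matrix carry much information about that matrix. The same principle underlies the memory lower bounds of [MSSV22].

*Proof of Theorem 8.* Put $q:=d-j$, so that $q\ge m/2$. Fix an integer $k\ge0$, and set
$$\alpha:=2^{-20}j^{-7}2^{-k/(rq)},\qquad\theta:=144j^5\alpha .$$

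*The instance.* By compactness, there are finitely many regular $j$-sets $V_i\subset\mathbb R^m$ such that the $\theta$-neighborhood of every $(j-1)$-dimensional subspace contains some $V_i$. These sets are admissible.

Let $G$ be a $q\times m$ matrix with independent standard Gaussian entries. Its kernel has dimension $j-1$ almost surely. Its operator norm satisfies $\mathbb E\|G\|\le\sqrt q+\sqrt m$ [Ver12, Theorem 5.32], so the event $E:=\{\|G\|\le4\sqrt m\}$ has probability at least $\frac12$. Let $I$ be the least index for which $V_I$ lies within $\theta$ of $\ker G$. Put $z_i:=\Pr(I=i\mid E)$, discard the indices with $z_i=0$, and let $\mathcal P_i:=\mathcal P(V_i)$.

Say that a frame *fits* $i$ if all of its vectors are within $\theta$ of $\operatorname{conv}V_i$.

**Claim 1.** *The indices that a given frame fits have total weight at most $2(19\theta/\eta)^{rq}$.*

If $E$ occurs and $(w_1,\dots,w_r)$ fits $I$, then each $w_l$ is within $2\theta$ of $\ker G$, and so $\|Gw_l\|\le8\theta\sqrt m$. Now take $G$ without conditioning on $E$. Given $Gw_1,\dots,Gw_{l-1}$, the vector $Gw_l$ is a spherical Gaussian with variance at least $\eta^2$ in each coordinate. Its density is at most $(2\pi\eta^2)^{-q/2}$. Hence the conditional probability that $\|Gw_l\|\le8\theta\sqrt m$ is at most
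$$\Big(\frac{2\pi e}q\Big)^{q/2}\frac{(8\theta\sqrt m)^q}{(2\pi\eta^2)^{q/2}}\le\Big(\frac{19\theta}\eta\Big)^q .$$
Multiplying over $l$ and dividing by $\Pr(E)$ proves the claim.

**Claim 2.** *Every $k$-bit strategy has cost greater than $\alpha/2$.*

Suppose not. By Markov's inequality, the indices with $\mathbb E_i\operatorname{dist}(u_{k+1},V_i)\le\alpha$ have total weight at least $\frac12$. Run the observer alongside the strategy. By Lemma 11,
$$\sum_iz_i\Pr\nolimits_i(\text{the final list is a frame that fits }i)\ge\frac1{16j^2}.$$
Generate all draws of the strategy and the observer from one sequence of independent uniform variables, the same for every input. Once that sequence is fixed, the final list depends on $i$ only through $b_1,\dots,b_k$. So it takes at most $2^k$ values. By Claim 1, the left-hand side is therefore at most $2^{k+1}(19\theta/\eta)^{rq}$. Using $\theta/\eta=288j^7\alpha$ and $32j^2\le128^{rq}$, we obtain
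$$1\le2^k\cdot32j^2\,(5472j^7\alpha)^{rq}<2^k(2^{20}j^7\alpha)^{rq}=1,$$
a contradiction.

By Claim 2 and Proposition 7, $\mathcal Q^k$ contains a point with $t\ge\alpha/10$. If $k\le rq\,(\log(\kappa/\varepsilon)-7r-27)$, then $\alpha\ge128\varepsilon/\kappa$, and so $t>10\varepsilon/\kappa$. Lemma 6(b) then gives a $\kappa$-round instance for which $\mathcal Q^k$ is not $\varepsilon$-accurate. ∎

## 6. Branching instead of cutting

The recursion of §3 adds inequalities that were derived from different splits, which a branching tree cannot do. The exponent for branching turns out to be quadratic in $d$, and we can determine it exactly.

**Theorem 12.** *For each $d\ge3$, there are constants $A_d,B_d>0$ such that, for all $\kappa\ge5$,*
$$A_d\,(\kappa/\varepsilon)^{d(d-2)}\ \le\ \operatorname{leaves}(d,\kappa,\varepsilon)\ \le\ B_d\,(\kappa^3/\varepsilon)^{d(d-2)} .$$

By Corollary 5, cutting is thus asymptotically cheaper than branching, in the worst case, for every $d\ge5$. For the lower bound we use a midpoint argument, as in [DS22].

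*Proof.* **Upper bound.** Take a centered instance and a unit vector $c$. If $c\in\mathcal A$, no branching is needed. Otherwise, each $a\in\mathcal A\setminus\{-c\}$ is a positive multiple of a unique vector $\omega+\tau c$, where $\omega$ is a unit vector orthogonal to $c$ and $\tau\in\mathbb R$.

Let $\delta:=\varepsilon/(3\kappa^3)$. Partition the unit sphere of $c^\perp$ into $O_d(\delta^{-(d-2)})$ cells of diameter at most $\delta$. Among the vectors $\omega+\tau c$ above with $\omega$ in a given cell, choose one with largest $\tau$, and call it the *leader* of that cell.

For each $i$, apply Lemma 3(a) at a vertex $x^i$ maximizing $c$. None of the normals used is $-c$, because $\mathcal P_i$ is full dimensional. After rescaling, we have
$$c=\sum_{l=1}^d\mu_l^i(\omega_l^i+\tau_l^ic),\qquad \mu^i\ge0,\qquad\sum_l\mu_l^i\le\kappa .$$
In particular, $\sum_l\mu_l^i\omega_l^i=0$ and $\sum_l\mu_l^i\tau_l^i=1$. Classify the indices by the $d$-tuple of cells containing $\omega_1^i,\dots,\omega_d^i$. There are $O_d(\delta^{-d(d-2)})$ classes. Branching successively on $z(S)$ for the classes $S$ gives a tree with one leaf $z(S)=1$ for each class. It remains to verify $(I_c)$ on such a leaf.

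Let $a_l^*=\omega_l^*+\tau_l^*c$ be the leader of the $l$-th cell of the class $S$. For $i\in S$, we have $\tau_l^*\ge\tau_l^i$, so the vector $\omega_l^i+\tau_l^*c$ is maximized on $\mathcal P_i$ at $x^i$. This vector is within $\delta$ of $a_l^*$, and hence $h_i(a_l^*)\le(a_l^*)^\top x^i+\delta\kappa\rho_i$. Write $\bar x:=\sum_iz_ix^i$ and $\bar\rho:=\sum_iz_i\rho_i$. On the leaf, the lifted inequalities give
$$(a_l^*)^\top(x-\bar x)\le\delta\kappa\bar\rho\qquad(l=1,\dots,d).$$

Add these with the weights $\mu_l$ of any one member of $S$. We have $\sum_l\mu_la_l^*=\tau c+w$, with $\tau\ge1$ and $\|w\|\le\kappa\delta$. By Lemma 3(b), $\|x-\bar x\|\le(\kappa^2+\kappa)\bar\rho$. Therefore
$$\tau\,c^\top(x-\bar x)\le\kappa^2\delta\bar\rho+\kappa\delta(\kappa^2+\kappa)\bar\rho\le\varepsilon\bar\rho,$$
which implies $(I_c)$.

**Lower bound.** Let $\delta:=500d\varepsilon/\kappa$. By decreasing $A_d$, we may assume that $\delta\le1$. Let $\{v_1,\dots,v_d\}$ be a regular $d$-set in $\mathbb R^{d-1}$. For each $l$, choose a set $W_l$ of $\Omega_d(\delta^{-(d-2)})$ unit vectors that are within $1/(2d)$ of $v_l$ and are pairwise at distance at least $\delta$.

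Let the $V_i$ be all the sets formed by choosing one vector from each $W_l$. Their pairwise inner products are at most $-\frac1{d-1}+\frac1d<0$. Also $0\in\operatorname{conv}V_i$, because the regular simplex has inradius $\frac1{d-1}>\frac1{2d}$. So the $V_i$ are admissible, and we put $\mathcal P_i:=\mathcal P(V_i)$.

Take $i\ne i'$, and suppose that their choices in $W_l$ differ. Consider the point
$$\xi:=\frac\delta{20}\,v_l,\qquad t:=\frac\delta{40d},\qquad z:=\frac{\mathbf e_i+\mathbf e_{i'}}2 .$$
For $v\in W_l$, we have $v^\top\xi+t\le\delta/10$, and at least one of $\operatorname{dist}(v,V_i)$ and $\operatorname{dist}(v,V_{i'})$ is at least $\delta$. For $v\in W_{l'}$ with $l'\ne l$, we have $v^\top v_l\le-1/(2d)$, and so $v^\top\xi+t\le0$. By Lemma 6(a), the point lies in $\mathcal Q^0$.

Since $t>10\varepsilon/\kappa$, the image of this point under the map of Lemma 6(b) violates $(I_c)$ for $c=(0,1)$. The branching constraints of a leaf define a convex set of vectors $z$. Hence, in a tree certifying $(I_c)$, no two of the $\mathbf e_i$ reach the same leaf. The tree therefore has at least $\prod_l|W_l|=\Omega_d(\delta^{-d(d-2)})$ leaves. ∎

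**Remark 13.** For $d=2$, the unit sphere of $c^\perp$ has two points. In the proof of the upper bound, we can then take $\delta=0$. Every index uses both cells, so one class suffices. This recovers the equality $\mathcal Q^0=\mathcal D$ of [QL24].

## 7. Outlook

Theorem 9 determines the coefficient of $\log(1/\varepsilon)$ only asymptotically in $d$. For $d=3$, our bounds place it between 1 and 6, and we do not know whether the limit exists. For branching, the exponent of $1/\varepsilon$ is exact, but the exact dependence on $\kappa$ remains open.

Our lower bounds use a number of polytopes that grows with $1/\varepsilon$, and their facets point in many different directions. It would be useful to identify structured families, such as those arising in spatial branch-and-bound, for which the rounds converge faster.

## References

[AM95] R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

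[Bal79] E. Balas. Disjunctive programming. *Annals of Discrete Mathematics*, 5:3–51, 1979.

[BCDJ23] A. Basu, M. Conforti, M. Di Summa, and H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization. *Mathematical Programming*, 198, 2023.

[BN26] A. Bhardwaj and V. Narayanan. A polynomial bound on split rank. arXiv:2611.16231, 2026.

[CDF20] M. Conforti, M. Di Summa, and Y. Faenza. Balas formulation for the union of polytopes is optimal. *Mathematical Programming*, 180, 2020.

[CKS90] W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47:155–174, 1990.

[CL02] G. Cornuéjols and Y. Li. On the rank of mixed 0,1 polyhedra. *Mathematical Programming*, 91, 2002.

[Dey11] S. S. Dey. A note on the split rank of intersection cuts. *Mathematical Programming*, 130, 2011.

[DGL10] S. Dash, O. Günlük, and A. Lodi. MIR closures of polyhedral sets. *Mathematical Programming*, 121, 2010.

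[DS22] S. S. Dey and P. Shah. Lower bound on size of branch-and-bound trees for solving lot-sizing problem. *Operations Research Letters*, 50, 2022.

[DW12] A. Del Pia and R. Weismantel. On convergence in mixed integer programming. *Mathematical Programming*, 135, 2012.

[MSSV22] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. In *Proceedings of COLT*, 2022.

[NW90] G. L. Nemhauser and L. A. Wolsey. A recursive procedure to generate all cuts for 0–1 mixed integer programs. *Mathematical Programming*, 46:379–390, 1990.

[OM01] J. H. Owen and S. Mehrotra. A disjunctive cutting plane procedure for general mixed-integer linear programs. *Mathematical Programming*, 89, 2001.

[PG99] V. H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

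[QL24] Y. Qu and J. Lee. On disjunction convex hulls by lifting. arXiv:2407.15244, 2024.

[QL26a] Y. Qu and J. Lee. On disjunction convex hulls for generalized cross polytopes. arXiv:2607.03460, 2026.

[QL26b] Y. Qu and J. Lee. More on disjunctive convex hulls of generalized cross polytopes. arXiv:2610.05560, 2026.

[Sav70] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4:177–192, 1970.

[Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.
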